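# The Exact Adversarial Cost of Visibility Is Undecidable, Even for One Cop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *cops-and-robber* (CR) game, the *adversarial cost of visibility* $H_a$ is the factor by which the optimal expected capture time grows when the robber becomes invisible. Kehagias, Mitsche and Prałat introduced this quantity, evaluated it for stars and cliques, and reported that they had no efficient algorithm for general graphs. We show that no exact algorithm exists, whatever its running time. Let $G^+$ be obtained from an $n$-node graph $G$ by adding a node adjacent to all others. One cop catches a visible robber on $G^+$ in one move, and $H_a(G^+)\le 2n-1$. We prove that it is *undecidable* whether equality holds. The value $H_a(G^+)$ can be approximated to any precision. However, for every computable function $g$ there is a graph for which $2n-1-H_a(G^+)$ is positive and smaller than $1/g(n)$.

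## 1 Introduction

The *cops-and-robber* (CR) game [14] is a standard discrete model of pursuit and evasion. Kehagias, Mitsche and Prałat [9] use it to measure what the pursuers gain from seeing the evader. They compare the classical capture time $ct(G)$ with the value $ct_i(G)$ of the *adversarial invisible* game (ai-CR), in which the cops are blind and may randomize, while the robber sees them. The ratio $H_a(G)=ct_i(G)/ct(G)$ is the adversarial *cost of visibility* (COV).

The denominator can be computed by the algorithm of Hahn and MacGillivray [5]. Much less is known about the numerator. It is well defined [8], and it can be exponentially large [6]. In [9, Section 5.2.1] the search for an efficient algorithm is left unresolved, and for this reason the experiments of that paper omit $H_a$.

We determine how far the algorithmic part of [9] can be extended in this direction. We work with graphs that have a dominating node, a class which contains both adversarial examples solved in [9]. On such a graph with $n+1$ nodes, $H_a\le 2n-1$, and $H_a$ can be approximated by linear programming. Our main result (Theorem 6.1) is that *no algorithm decides whether $H_a=2n-1$*.

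Known hardness results for CR games include EXPTIME-completeness of the classical game with many cops [10] and NP-hardness of guaranteed capture of an invisible robber [3]. Those problems have finitely many states and are decidable. We know of no earlier lower bound on the complexity of $ct_i$.

The closest earlier work concerns general decision models. Emptiness of probabilistic automata is undecidable [2, 13, 15], and Madani, Hanks and Condon [12] deduced the undecidability of threshold problems for unobservable Markov decision processes. Chance moves can in turn be simulated by the players of a suitably designed game [1]. The use of an exact threshold to dictate a strategy after infinitely many histories also appears in [16]. These results rely on the freedom to design the transitions. In ai-CR there are no chance moves, directions or weights, and both players walk on the same simple graph. Our task is to make that graph force the robber's mixed strategy to carry out a prescribed computation.

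Section 2 fixes notation and states the known results we use. Section 3 analyzes the game in the presence of a dominating node. Section 4 builds a graph from a probabilistic automaton, and Section 5 studies the two players' strategies on it. Section 6 contains the main theorems, and Section 7 closes with some open questions.

## 2 Preliminaries

### 2.1 Notation

1. We write $[K]=\{1,\dots,K\}$, and $A-B$ for set difference.
2. $G=(V,E)$ is a finite simple graph with $n\ge2$ nodes. The open and closed neighborhoods $N(v)$ and $N[v]$ are taken in $G$, and $N[S]=\bigcup_{v\in S}N[v]$.
3. The *cone* $G^+$ is $G$ together with a new node $z$ adjacent to all of $V$.
4. For a vector $p$ we write $p(S)$ for the sum of its entries on $S$, and $|p|$ for the sum of all entries. The all-ones vector is $\mathbf 1$.
5. For $p,q\ge0$ on $V$, we write $p\rightsquigarrow q$ if $q$ can be obtained by distributing each $p(v)$ over $N[v]$.
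6. A pair $(S,S')$ of nonempty subsets of $V$ is *separated* if $N[S]\cap S'=\emptyset$. This relation is symmetric.
7. Throughout, $\beta=2n/(2n-1)$.

### 2.2 The ai-CR Game on a Cone

Player C controls one cop and player R controls the robber. In turn $0$ they choose nodes $X_0$ and $Y_0$, in this order. In each later turn the cop, and then the robber, stays in place or moves along an edge. The capture time $T$ is the first turn in which they share a node, after either move.

R sees the cop's moves, and C observes nothing before capture. Thus a strategy for C is a probability distribution on infinite walks. The game has a value [8], namely

$$ct_i(G^+)=\sup_{\text{strategies of R}}\ \inf_{\text{cop walks}}E(T).$$

A cone has cop number $1$ and $ct(G^+)=1$. Hence $H_a(G^+)=ct_i(G^+)$.

### 2.3 Two Known Results

The first is the supply and demand form of Hall's theorem [4].

**Theorem 2.1.** *Let $p,q\ge0$ and $|p|=|q|=n$. The following are equivalent: (a) $p\rightsquigarrow q$; (b) $p(S)\le q(N[S])$ for all $S\subseteq V$; (c) $p(S)+q(S')\le n$ for all separated pairs $(S,S')$.*

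An *automaton* is a pair $A_1,A_2$ of rational stochastic $d\times d$ matrices, with $d\geq 2$. Let $\pi_0=(0,1,0,\dots,0)$. A word $\sigma_1\dots\sigma_r$ over $\{1,2\}$ is *accepted* if the first entry of $\pi_0A_{\sigma_1}\cdots A_{\sigma_r}$ exceeds $1/2$. The following is due to Condon and Lipton [2]; see [15, Theorem 1] for this form.

**Theorem 2.2.** *It is undecidable whether a given automaton accepts some word. The halting problem reduces to this question.*

## 3 Capture Time on Cones

A *history* is a finite cop walk $\mathbf x=x_0\dots x_t$. Given a strategy of R, put

$$p_{\mathbf x}(v)=\Pr(T>t,\ Y_t=v).$$

Along a fixed walk we write $p_j$ for $p_{x_0\dots x_j}$, so that $E(T)=\sum_{j\ge0}|p_j|$.

The vector $p_{x_0}$ is a probability vector with its entry at $x_0$ erased. To get $p_{\mathbf xu}$ from $p_{\mathbf x}$, we erase the entry at $u$, transport the rest one step in $G^+$, and erase the entry at $u$ again. Conversely, every such system of vectors comes from a strategy: R chooses his moves with probabilities proportional to the amounts transported. Up to any finite horizon, these systems form a rational polytope, as in the sequence form of [11].

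**Definition 3.1.** Let $h(z)=2n-1$ and $h(v)=2n$ for $v\in V$. For $\mathbf x=x_0\dots x_t$ put

$$\Phi(\mathbf x)=\sum_{j<t}|p_j|+h(x_t)\,|p_t|.$$

Let $v_m$ be the maximum, over strategies of R, of the minimum of $\Phi$ over histories with $t\le m$. A strategy of R is *safe* if $\Phi\ge2n-1$ on all histories.

The number $v_m$ is the optimum of a rational linear program, so it can be computed.

**Theorem 3.2.** *For every $G$ and $m$,*

$$v_m-\frac{4n^2}{m+1}\ \le\ H_a(G^+)\ \le\ v_m\ \le\ 2n-1.$$

*If $H_a(G^+)=2n-1$, then R has a safe strategy.*

**Proof.** **(i) Upper bounds.** Fix a strategy of R. From $z$, let the cop repeatedly visit a node of largest mass and return to $z$. Each visit removes at least a fraction $1/n$ of the mass. So the remaining terms of $\sum|p_j|$, including the present one, add up to at most

$$|p_t|\Big(1+2\sum_{k\ge1}(1-1/n)^k\Big)=(2n-1)|p_t|.$$

From any other node, one extra turn is needed to reach $z$. Hence every history $\mathbf x$ extends to a walk with $E(T)\le\Phi(\mathbf x)$, which gives $H_a(G^+)\le v_m$. The one-node history $z$ shows that $v_m\le2n-1$.

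**(ii) Lower bound.** Take a strategy attaining $v_m$. Every walk satisfies $E(T)\ge v_m-2n|p_m|$ and $E(T)\ge(m+1)|p_m|$. If $E(T)<v_m$, the second inequality gives $|p_m|\le 2n/(m+1)$, and the first gives the claim.

**(iii) A safe strategy.** If $H_a(G^+)=2n-1$, then $v_m=2n-1$ for all $m$. By a diagonal argument, a subsequence of the maximizing systems converges on every history. The limit is safe. ∎

When $|p_{\mathbf x}|>0$, we call $p=n\,p_{\mathbf x}/|p_{\mathbf x}|$ the *profile* of $\mathbf x$. If $\mathbf x$ ends at $x$ and the cop next moves to $u$, then $|p_{\mathbf xu}|\le|p_{\mathbf x}|(1-p(u)/n)$. Therefore

$$\frac{\Phi(\mathbf xu)-\Phi(\mathbf x)}{|p_{\mathbf x}|}\le
\begin{cases}
2-2p(u)&\text{if }x=z,\ u\in V,\\
1-2p(u)&\text{if }x,u\in V,\\
-(2-1/n)\,p(z)&\text{if }x\in V,\ u=z,\\
1&\text{if }x=u=z.
\end{cases}\tag{1}$$

Equality holds exactly when the robber has probability zero of stepping onto the cop in this turn. Call $\mathbf x$ *tight* if $|p_{\mathbf x}|>0$ and $\Phi(\mathbf x)=2n-1$.

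**Theorem 3.3.** *Fix a safe strategy. The one-node history $z$ is tight. Moreover, let $\mathbf x$ be any tight history, with last node $x$ and profile $p$.*

*(a) If $x=z$, then $p=\mathbf 1$ on $V$, and $\mathbf xu$ is tight for every $u\in V$.*

*(b) If $x\in V$, then $p(z)=0$, $p\le1/2$ on $N(x)$, and $p\rightsquigarrow\mathbf 1$.*

*(c) If $x\in V$, $u\in N(x)$ and $p(u)=1/2$, then $\mathbf xu$ is tight. Its profile $q$ satisfies $\beta p(S)\le q(N[S])$ for all $S\subseteq V-\{u\}$.*

**Proof.** The first claim follows from $\Phi(z)\le2n-1$. At a tight history the left side of (1) is nonnegative. So the right side is nonnegative, and if it is zero then $\mathbf xu$ is tight and the robber does not step onto the cop.

In (a) we get $p\le1$ on $V$, hence $p=\mathbf 1$. In (b) we get $p(z)=0$ and $p\le1/2$ on $N(x)$. Then $\mathbf xz$ is tight, no mass is lost, and the new profile is $\mathbf 1$. In (c) exactly $1/2$ is lost from the profile, so normalizing multiplies the rest by $\beta$. Since $q(z)=0$ by (b), the transport takes place inside $G$. ∎

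For edgeless and for complete $G$ we have $H_a(G^+)=n$ [9]. The upper bound is attained by $G=C_4$. When the cop is on the cycle, R keeps $1/2$ on each of his two neighbors and $3$ on the opposite node. When the cop is at $z$, R uses $\mathbf 1$.

## 4 The Graph of an Automaton

Fix an automaton and a large integer $n\equiv5\pmod{90}$. Asymptotic notation refers to $n$. All implied constants, and hence the size required of $n$, can be computed from the automaton. Put

$$\mu=\frac{2n-1}{90},\qquad\text{so that}\qquad 10\mu\in\mathbb N\quad\text{and}\quad 9\beta\mu=\frac n5.\tag{2}$$

Here is the idea. Certain nodes, called *posts*, are adjacent to everything except a small *bank*. When the cop is at a post, a safe strategy must keep exactly $1/2$ on every neighbor, so the history stays tight as he moves from post to post. Missing edges between banks then impose linear constraints on the mass inside the banks. Some constraints multiply a stored vector by $A_1$ or $A_2$, and others pass the result to the next bank.

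### 4.1 Linear Constraints

We need a normal form for linear systems. Removing large coefficients through binary expansions is a standard device; see, for example, [7].

**Theorem 4.1.** *Let $P\subseteq[1,4]^k$ be defined by a fixed number of linear inequalities with integer coefficients of $O(\log n)$ bits, where $k$ is fixed. There is $s_0=O(\log n)$ such that, for every $s\ge s_0$, one can construct $O(s)$ inequalities*

$$\theta(J)\le\theta(J'),\qquad\emptyset\ne J,J'\subseteq I=[2s],\tag{3}$$

*with the following property. Their solutions with $\theta(I)=5s$ lie in $[1,4]^I$, and the projection of these solutions onto the first $k$ coordinates is $P$.*

**Proof.** We use $s$ primary variables, and give each primary variable $u$ a partner $\bar u$. The primary variables include $\theta_1,\dots,\theta_k$ and four further variables $o_1,\dots,o_4$. An equation counts as two inequalities. Impose

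$$o_1=o_2=o_3=o_4,\qquad \bar o_1=o_1+o_2+o_3+o_4,$$

and, for every primary $u$,

$$u+\bar u=o_1+\bar o_1,\qquad o_1\le u,\qquad o_1\le\bar u.$$

The condition $\theta(I)=5s$ now gives $o_1=1$ and $\bar o_1=4$. It also puts all variables in $[1,4]$. The mean of two distinct variables $v,w$ can be defined by new primary variables $u,u'$ with $u=u'$ and $u+u'=v+w$.

An inequality $\sum a_i\theta_i\le a_0$ is equivalent to

$$3\sum a_i\theta_i+\Big(a_0-4\sum a_i\Big)o_1+\Big(\sum a_i-a_0\Big)\bar o_1\le0,$$

whose coefficients add up to zero. Move the negative terms to the right. Then add the same multiple of $o_1$ to both sides, so that each side is a sum of $2^j$ variables, counted with repetition, where $j=O(\log n)$.

List the terms of one side in at most $k+2$ runs of equal variables, and average them along a binary tree. At each level at most $k+1$ blocks meet more than one run. So $O(\log n)$ means suffice, and the inequality becomes a comparison of two variables. Unused primary variables are left free. ∎

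Let $A_0$ be the matrix all of whose rows equal $\pi_0$. For $\sigma\in\{0,1,2\}$, let $P_\sigma\subseteq[1,4]^{2d}$ consist of the points

$$\theta_j=\frac\beta2\Big(2+\frac{\pi_j}n\Big),\qquad\theta_{d+j}=2+\frac{(\pi A_\sigma)_j}n\qquad(j\in[d]),\tag{4}$$

where $\pi$ is a probability vector with $(\pi A_\sigma)_1\le1/2$. We call $\pi$ the *input* and $\pi A_\sigma$ the *output*. Apply Theorem 4.1 to these three polytopes, with a common $s=\Theta(\log n)$. A *$\sigma$-solution* is a solution of the system for $P_\sigma$ with $\theta(I)=5s$.

### 4.2 Posts, Banks and Locks

There are seven *working posts*. The *start post* has letter $0$. For $\sigma\in\{1,2\}$ and $i\in\mathbb Z_3$, the post $(\sigma,i)$ has letter $\sigma$. The $\sigma$-*successor* of the start post is $(\sigma,1)$, and that of $(\sigma',i)$ is $(\sigma,i+1)$. We add some *idle posts* below.

Every post $x$ has its own *bank* $B_x=C_x\cup D_x$. It consists of a set $C_x$ of *cells*, indexed by $[10]\times I$, and a set $D_x$ of ten *depots*. All banks have size $b=20s+10$. We call $\{k\}\times I$ the $k$-th *row* of $C_x$.

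The *test windows* of a working post $x$ with letter $\sigma$ are the following subsets of $C_x$:

* **(W1)** the ten rows;
* **(W2)** the sets $(\{k\}\times(I-\{i\}))\cup\{(k',i)\}$, for $k\ne k'$ and $i\in I$;
* **(W3)** the sets $(\{1\}\times(I-J))\cup(\{2\}\times J')$, one for each inequality (3) of the system for $P_\sigma$.

For each inclusion-minimal test window $W$ of $x$, create a new idle post $x'$ and a *lock* from $x$ to $x'$ with window $W$.

For $\tau\in\{1,2\}$, also create a lock from $x$ to its $\tau$-successor $x'$, with the *letter window*

$$\big(\{2\tau+1\}\times[2s-2]\big)\cup\big(\{2\tau+2\}\times\{2s-1,2s\}\big).$$

The *sources* of this lock are the cells $(2\tau+1,d+j)$ of $x$, for $j\in[d]$. The *targets* of the $j$-th source are the cells $(9,j)$ and $(10,j)$ of $x'$. Locks to idle posts have no sources.

For any lock from $x$ with window $W$, the *locked set* is $L=C_x-W$. Between two posts there is at most one lock, counting both directions. There are $O(\log n)$ posts, so the total number of bank nodes is $\ell=O(\log^2n)$.

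### 4.3 The Graph

Put $M=(n+1+b)/2$, which is an integer. The nodes of $G$ are the posts, the bank nodes, and enough *plain* nodes to bring the total to $n$. The edges are defined in four steps.

1. **Banks.** Each bank is a clique. Two banks are completely joined unless there is a lock between their posts. For a lock from $x$ to $x'$, the locked cells have no neighbor in $B_{x'}$, and each source is adjacent in $B_{x'}$ only to its two targets. The other nodes of $B_x$ are adjacent to all of $B_{x'}$.

2. **Posts.** A post $x$ is adjacent to every other node outside $B_x$, and to no node of $B_x$.

3. **Plain nodes.** These are pairwise adjacent. Among them choose disjoint sets $U$ and $Q_x$ (one for each post), with $|U|=2\lceil n/12\rceil$ and $|Q_x|=\lceil\sqrt n\rceil$. Join $U$ to all banks, and $Q_x$ to $B_x$. Then, separately for each post $x$, choose three disjoint sets of the remaining plain nodes. Join them completely to $C_x$, to $D_x$ and to $B_x$ respectively, choosing their sizes so that
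$$|N[C_x]|=\frac{2n}5+b+1,\qquad|N[D_x]|=M-10\mu,\qquad|N[B_x]|=M.\tag{5}$$
The required sizes are $2n/9+o(n)$, $n/10+o(n)$ and $n/90+o(n)$. About $5n/6$ nodes are available, so this is possible.

4. **Mates.** Split $U$ into pairs, and mark one node of each pair. The *mate* $w^*$ of $w\in U$ is the other node of its pair. To each node $w\notin U$ that is not a post, assign a marked node as its mate $w^*$. Do this so that each marked node is assigned to at most $12$ such nodes, of which at most one is a bank node. Delete all edges $\{w,w^*\}$.

Distinct bank nodes have distinct mates, so the last step preserves (5). Apart from mates, all cells of a bank have the same neighbors outside the banks, and the same is true of its depots.

**Theorem 4.2.** *The graph $G$ has the following properties.*

*(a) A node outside the banks has at most $\ell+13$ non-neighbors. Every separated pair satisfies $|S|+|S'|\le5n/6+2$.*

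*(b) A mate has at most $13$ non-neighbors, at most one of them a bank node. Adjacent nodes that are not posts have equal or adjacent mates.*

*(c) For a lock from $x$ to $x'$ with locked set $L$, we have $N[L]=N[C_x]-B_{x'}$. This set has $2n/5+1$ nodes, and contains $x'$ but not $x$. If $F$ is a set of sources of the lock and $F'$ is the set of their targets, then $N[L\cup F]=N[L]\cup F'$.*

**Proof.** **(i) Parts (a) and (b).** The bounds on non-neighbors follow from the construction. Every closed neighborhood misses at most one node of $U$. So for $v\in S$ and $v'\in S'$, the set $N[v]\cap N[v']$ has at least $n/6-2$ nodes, and none of them lies in $S\cup S'$.

Two distinct non-adjacent mates form a pair $\{e,e'\}$ of $U$, with $e$ marked. The only node with mate $e'$ is $e$, and it is adjacent to no node with mate $e$.

**(ii) Two facts about windows.** No window contains both $(9,j)$ and $(10,j)$, by inspection. Next, suppose that $W$ and $W''$ are the windows of different locks from $x$. We claim that $W''-W$ contains a cell which is not a source of the lock of $W''$.

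If both are test windows, this follows from minimality. Suppose $W''$ is a test window and $W$ is a letter window. Then $W''\not\subseteq W$, because $W$ avoids rows $1$ and $2$ and misses at least two cells of every row. Finally, suppose $W''$ is a letter window. It has at least two non-source cells in each of its two rows, whereas $W$ has at most one cell in one of those rows.

**(iii) Part (c).** The set $N[L]$ avoids $B_{x'}$, while $N[C_x]$ contains it. Both sets contain $B_x$, and they agree outside the banks because $|L|\ge2$. It remains to compare them on a third bank $B_{x''}$.

If there is no lock between $x$ and $x''$, both contain $B_{x''}$. If there is a lock from $x$ to $x''$, then by (ii) some cell of $L$ is adjacent to all of $B_{x''}$. If there is a lock from $x''$ to $x$, both sets avoid its locked cells and contain the rest of $B_{x''}$. For its sources this holds because $L$ contains one of the two targets of each.

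Thus $N[L]=N[C_x]-B_{x'}$. The other statements follow from (5) and steps 1 and 2. ∎

## 5 Strategies

Put $\kappa=\mu/(5s)$, so that $\kappa=\Theta(n/\log n)$. A vector on the cells of a bank *encodes* $\theta$ if its entry at $(k,i)$ is $\kappa\theta_i$ for all $k$ and $i$.

### 5.1 Strategy for the Cop

**Theorem 5.1.** *If the automaton accepts some word, then $H_a(G^+)<2n-1$.*

**Proof.** Suppose otherwise, and fix a safe strategy as in Theorem 3.2. Consider a tight history that ends at a post $x$ and has profile $p$.

**(i) The mass outside the cells.** By Theorem 3.3(b) and (5),

$$p(B_x)\le|N[B_x]|=M,\qquad p(V-B_x)\le\frac{n-1-b}2=n-M.$$

Both must be equalities, so $p=1/2$ on $N(x)$. By Theorem 3.3(c), moving to any other post gives another tight history. Also $p(D_x)\le|N[D_x]|=M-10\mu$, so $p(C_x)\ge10\mu$.

**(ii) The cells of a working post.** Let $x$ have letter $\sigma$. Consider a lock from $x$ to $x'$, and let $q$ be the profile after the cop moves to $x'$. Apply (i) at $x'$, together with Theorem 4.2(c). This gives $q(N[L])=n/5$. Hence $\beta p(L)\le n/5$, which by (2) means $p(L)\le9\mu$.

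Every test window contains a minimal one, so $p(C_x-W)\le9\mu$ for all test windows $W$. Summing over the ten rows gives $p(C_x)\le10\mu$. Therefore $p(C_x)=10\mu$, and $p(W)\ge\mu$ for every test window.

By (W1), each row has mass exactly $\mu$. By (W2), the rows are identical, so $p$ encodes some $\theta$ with $\theta(I)=5s$. By (W3), $\theta$ is a $\sigma$-solution.

**(iii) Passing the output on.** Let $x'$ be a successor of $x$. The letter window contains exactly one cell for each index in $I$, so $\beta p(L)=n/5$. Let $q$ encode $\theta'$ on $C_{x'}$, as provided by (ii). Apply Theorem 3.3(c) to $L$ together with the $j$-th source:

$$\frac n5+\beta\kappa\theta_{d+j}\le\frac n5+2\kappa\theta'_j.$$

By (4), each entry of the input at $x'$ is at least the corresponding entry of the output at $x$. Both are probability vectors, so they are equal.

**(iv) Reading a word.** Let $\sigma_1\dots\sigma_r$ be accepted. The cop starts at $z$, goes to the start post, and then moves to the $\sigma_1$-successor, its $\sigma_2$-successor, and so on. All these histories are tight. The first output is $\pi_0$, so the last is $\pi_0A_{\sigma_1}\cdots A_{\sigma_r}$. Its first entry exceeds $1/2$, contrary to the definition of $P_{\sigma_r}$. ∎

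### 5.2 Strategy for the Robber

**Theorem 5.2.** *Let $r\ge1$, and suppose that no word of length at most $r$ is accepted. Then R has a strategy with $\Phi(\mathbf x)\ge2n-1$ for every history $\mathbf x$ that does not have $r+1$ consecutive entries in $V$.*

**Proof.** **(i) The profiles.** R maintains the following profiles. Each is supported on $V$ and has total $n$.

* If the cop is at $z$, the profile is $\mathbf 1$.
* If he is at a node $w\in V$ that is not a post, the profile is $0$ at $w$, is $n/2+1$ at $w^*$, and is $1/2$ elsewhere.
* If he is at a post $x$, the profile is $0$ at $x$, is $1/2$ on $N(x)$, and is $(M-10\mu)/10$ on each depot of $x$. On $C_x$ it encodes a vector $\theta$. At an idle post all $\theta_i=5/2$. At a working post with letter $\sigma$, the vector $\theta$ is a $\sigma$-solution.

When the cop moves from a working post to one of its successors, the new input is the previous output. Whenever he arrives or starts at a working post in any other way, the input is $\pi_0$. When he stays in place, so does the robber.

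On the histories in question, every output arises from a word of length at most $r$. So the required solutions exist. In the profile at a post $x$, each node of $B_x$ has mass between $\kappa$ and $n/30$, and each locked set of $x$ has mass at most $9\mu$.

Initially $\Phi\ge2n-1$. The profiles vanish at the cop's node and make the right side of (1) nonnegative. So $\Phi$ never decreases, provided that R can pass from each profile to the next. It remains to prove this.

**(ii) Critical pairs.** Let the cop move to a different node $u$, with $p$ the old profile and $q$ the new one. By Theorem 2.1 we need

$$\frac n{n-p(u)}\,p(S-\{u\})+q(S')\le n\tag{6}$$

for all separated pairs. Since $p(u)\le1$, the first term is at most $p(S)+1$. So only *critical* pairs matter, namely those with $p(S)+q(S')>n-1$. This notion is symmetric in $(p,S)$ and $(q,S')$, which lets us treat the two directions of an edge together.

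Define the *excess* $e_p(S)=\sum_{v\in S}\max(p(v)-1/2,0)$. It is at most $(n+1)/2$. By Theorem 4.2(a),

$$p(S)+q(S')\le\frac{5n}{12}+1+e_p(S)+e_q(S').$$

Hence, in a critical pair,

$$e_p(S)>n/20\quad\text{and}\quad e_q(S')>n/20.\tag{7}$$

**(iii) Edges at a node $w\in V$ that is not a post.** Let $q$ be the profile at $w$, and let $p$ be a profile at the other end of the edge. By (7), a critical pair has $w^*\in S'$.

By Theorem 4.2(b), $S$ then has at most $13$ nodes and at most one bank node. If the other end of the edge has a mate, $S$ does not contain it. Thus $e_p(S)\le n/30+7$, contradicting (7). There are no critical pairs.

**(iv) The edge between $z$ and a post $x$.** Let $p$ be a profile at $x$, and let $q=\mathbf 1$. We first show that

$$p(S)\le|N[S]|\qquad\text{for all }S\subseteq B_x.\tag{8}$$

By (5) this holds for $C_x$, $D_x$ and $B_x$. For any other nonempty $S$, let $\hat S$ be the smallest of these three sets that contains it. Then $p(S)\le p(\hat S)-\kappa$ and $|N[S]|\ge|N[\hat S]|-\ell-2$, which gives (8).

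Now let $(S,S')$ be critical. By (7), $|S'|>n/10$, so $S$ consists of bank nodes by Theorem 4.2(a). If $S$ meets a bank $B_{x''}\ne B_x$, then $N[S]$ contains $Q_{x''}$, which is disjoint from $N[B_x]$. In that case (8) gives $p(S)\le|N[S]|-\sqrt n+\ell/2$, and the pair is not critical.

Hence $S\subseteq B_x$. By (8), $p(S)+|S'|\le n$, which is (6) for the move from $x$ to $z$. For the move from $z$ to $x$, note that $x\notin N[S]$. Therefore

$$\frac n{n-1}|S'-\{x\}|+p(S)\le|S'\cup\{x\}|+p(S)\le n.$$

**(v) Edges between two posts.** Let $p$ and $q$ be profiles at the posts $x$ and $x'$, and let $(S,S')$ be critical. By (7), $S$ meets $B_x$ and $S'$ meets $B_{x'}$. So there is a lock between the two posts. By symmetry, assume that it goes from $x$ to $x'$.

Then $S\cap B_x\subseteq L\cup F$, where $F$ is the set of sources in $S$. In particular $e_p(S)\le10\mu$. Let $F'$ be the set of targets of $F$. By (4), a source has mass at most $(2+1/n)\kappa$, and its two targets together have mass at least $2\beta\kappa$. Thus, whatever the inputs are,

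$$p(F)\le q(F').\tag{9}$$

We claim that $S=L\cup F$. Since $q(S')\le n-q(N[S])$, a critical pair satisfies $p(S)>q(N[S])-1$. There are three cases to exclude.

* *$S$ contains a node outside the banks.* Then $|S'|\le\ell+13$, so $q(S')\le n/2+o(n)$. By (iv) we have $q\rightsquigarrow\mathbf 1$, so $|S|\le n-q(S')$. Hence
$$p(S)+q(S')\le10\mu+\frac{n-q(S')}2+q(S')\le\frac{35n}{36}+o(n),$$
and the pair is not critical.

* *$S$ consists of bank nodes and $L\not\subseteq S$.* Then $p(S)\le9\mu-\kappa+p(F)+\ell/2$. Since $S$ contains a cell of $x$, (5) gives $q(N[S])\ge n/5-\ell/2+q(F')$. By (2) and (9), $q(N[S])-p(S)\ge\kappa-\ell>1$.

* *$S$ consists of bank nodes, contains $L$, and meets a bank $B_{x''}\ne B_x$.* Then $p(S)\le9\mu+p(F)+\ell/2$. The set $N[S]$ contains the disjoint sets $N[L]$, $F'$ and $Q_{x''}$. So $q(N[S])-p(S)\ge(\sqrt n-\ell)/2>1$.

This proves the claim. By Theorem 4.2(c), $q(N[S])=n/5+q(F')$ and $x\notin N[S]$.

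Suppose that the cop moves from $x$ to $x'$. If the lock has sources, R passes the output on, so $\beta p(F)=q(F')$ by (4). Otherwise $F$ is empty. In both cases $\beta p(L)\le n/5$ gives $\beta p(S)\le q(N[S])$, which implies (6).

Suppose instead that the cop moves from $x'$ to $x$. By (9), $p(S)\le q(N[S])$. Since $q(x)=1/2$,

$$\beta\,q(S'-\{x\})\le\beta\Big(n-\frac12-q(N[S])\Big)=n-\beta\,q(N[S])\le n-p(S).$$

This is (6) for the reverse move. All edges of $G^+$ have now been covered. ∎

The last two paragraphs show how an undirected graph acquires a direction. The factor $\beta>1$ comes from conditioning on the robber's survival. It makes the constraint of a lock exact in one direction and leaves slack in the other.

## 6 Limits of COV Computation

**Theorem 6.1.** *The following problem is undecidable, and in fact $\Pi^0_1$-complete: given a graph $G$ with $n$ nodes, is $H_a(G^+)=2n-1$?*

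*Consequently, no algorithm decides whether $H_a$, or $ct_i$, is at least a given integer, even on graphs with a dominating node.*

**Proof.** The graph of Section 4 is computable from the automaton. If some word is accepted, Theorem 5.1 gives $H_a(G^+)<2n-1$. If no word is accepted, Theorem 5.2 gives $v_m=2n-1$ for every $m$, and so $H_a(G^+)=2n-1$ by Theorem 3.2. Hardness now follows from Theorem 2.2.

For any graph, Theorem 3.2 shows that equality holds if and only if $v_m=2n-1$ for all $m$. Each of these conditions is decidable, so the problem is in $\Pi^0_1$. ∎

A blind cop can always secure $E(T)\le 2n-1$ by visiting a uniformly random node of $V$, returning to $z$, and repeating. By Theorem 6.1, it is undecidable whether this strategy is optimal. When it is not, an improvement can be both very small and very long.

**Theorem 6.2.** *For every computable $g:\mathbb N\to\mathbb N$ there is a graph $G$, with $n$ nodes, such that:*

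*(a) $0<2n-1-H_a(G^+)<1/g(n)$;*

*(b) R can secure $E(T)\ge2n-1$ against every cop who never spends more than $g(n)$ consecutive turns away from $z$;*

*(c) $H_a(G^+)$ is not a root of any nonzero integer polynomial whose degree and coefficients are at most $g(n)$ in absolute value.*

**Proof.** For each $n$ there are finitely many polynomials as in (c). We can compute a positive lower bound on the distance from $2n-1$ to their roots other than $2n-1$. So (c) follows from (a), applied to a larger computable function.

Given an automaton, let $n$ be the order of its graph and put $r=4n^2g(n)+1$. Some automaton accepts a word but accepts none of length at most $r$. Otherwise, checking all words up to length $r$ would contradict Theorem 2.2.

For this automaton, Theorem 5.1 gives $H_a(G^+)<2n-1$, and Theorem 5.2 gives $v_{r-1}=2n-1$. Part (a) follows from Theorem 3.2. Along a walk as in (b), Theorem 5.2 gives $\Phi\ge2n-1$ at all times. Either $E(T)=\infty$, or $|p_t|\to0$ and $\Phi$ converges to $E(T)$. In both cases $E(T)\ge2n-1$. ∎

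## 7 Conclusion

We have studied the adversarial COV on graphs with a dominating node, where one cop suffices and the visible game ends in one move. On these graphs $H_a$ can be approximated to any precision by finite linear programs, but it cannot be compared exactly with a given integer. The algorithms of [9] for visible robbers therefore have no exact counterpart for ai-CR.

Our reduction uses dense graphs and concerns only the node game with an adversarial robber. We do not know whether the problem stays undecidable for the edge game, or for planar graphs such as the floorplans of [9]. It would also be interesting to find an explicit graph whose adversarial COV is transcendental.
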